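# Consistent Direct Estimation in Ordinary Differential Equation Models without Dense Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct (non-iterative) estimators of parameters in ordinary differential equations, such as Holte's bias-corrected least squares estimator, are known to be consistent when the gaps between sampling times shrink to zero. We replace this requirement by a condition that is necessary and sufficient over the class of continuous vector fields. The times must contain disjoint pairs whose lags tend to zero and whose squared lags have a sum tending to infinity. Under this condition a direct estimator is consistent on a time interval of any length, with an unknown error distribution. For $n$ uniformly random times on $[0,T]$ and a known bias correction, a second direct estimator has error of order $n^{-1/2}+T^{1/2}/n$. A smooth example shows that no estimator can improve this rate.

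## 1 Introduction

Ordinary differential equations (ODEs) describe population growth, chemical reactions and the course of infections, and their coefficients usually have to be estimated from noisy measurements. Nonlinear least squares requires starting values and repeated numerical solution of the equation. When the coefficients enter the vector field linearly, a *direct* method avoids both by solving a linear system. The integral version of this idea goes back to Himmelblau, Jones and Bischoff [8].

Holte [9] modified that method by replacing each nonlinear function of the state with an unbiased estimate. She proved that the resulting bias-corrected least squares (BCLS) estimator is consistent. Her theorem assumes a fixed time interval, gaps of order $1/n$ between sampling times, and known bias correction functions. It states no rate.

Stronger conclusions are available under dense sampling. On a fixed interval, Gugushvili and Klaassen [7] and Dattner and Klaassen [5] obtained root-$n$ consistency for smooth fields by smoothing the data. The latter paper also proves consistency for continuous fields. Dattner and Gugushvili [4] reached the asymptotic variance of nonlinear least squares with one further step. Kuang and Lin [13, 14] allow the interval to grow. With a regular step $\Delta\to0$ and a solution having $k$ bounded derivatives, the instrumental variable estimator in [14] needs no error model and has error bound
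$$\Delta^{(k-1)/(2k+1)}+\{n\Delta^{2k/(2k+1)}\}^{-1/2}.$$
The recent theory of Ruzayqat, Bortz and Dukić [17] for stochastic equations also takes $\Delta\to0$.

Sparse random sampling is better understood for stationary stochastic processes. Shapiro and Silverman [18] and Masry [16] used it to avoid aliasing in spectral estimation, and Duffie and Glynn [6] used it to estimate Markov models. Here the mean is a single deterministic solution, with no stationarity or mixing assumption, and it is observed with error.

In this paper we determine how far the dense sampling requirement can be relaxed. Theorem 1 gives a necessary and sufficient condition on arbitrary sampling times and does not need known bias corrections. Theorem 2 keeps Holte's error assumptions and gives a rate under her sampling scheme. For random times it gives the minimax rate and a normal limit. The root-$n$ rate persists when the average gap does not shrink, and consistency persists exactly when $T=o(n^2)$. Two examples provide the lower bounds. Proofs are in the appendix.

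## 2 Bias-Corrected Least Squares for Pairs of Observations

### 2.1 Model Specification and Sampling Requirements

We observe $Y_1,\dots,Y_n\in\mathbb R^s$ at times $t_1,\dots,t_n\in[0,T]$, where $T\ge1$. The constants $R\ge1$ and $\kappa>0$ below are fixed. The horizon $T$, the times, the parameter and the solution may depend on $n$.

**(A.1) Mean structure.** For a known continuous function $H:\mathbb R^s\to\mathbb R^{s\times p}$,
$$\frac{dX}{dt}=H(X)\beta\quad\text{on }[0,T],\qquad |X(t)|\le R,\quad|\beta|\le R.$$
The initial state is unknown, and solutions need not be unique.

**(A.2) Error structure.** Given the times, the errors $\epsilon_i=Y_i-X(t_i)$ are independent, with mean zero and $E|\epsilon_i|^2\le R^2$. We use one of two further conditions.

- (a) The errors have a common, unknown distribution that does not depend on the times.
- (b) A known function $H^\star$ satisfies $E\,H^\star(Y_i)=H\{X(t_i)\}$ and $E\|H^\star(Y_i)\|^2\le R^2$, given the times.

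A *pairing* is a collection of disjoint pairs of observations, chosen without reference to the $Y_i$. Pair $a$ has times $t_a^-<t_a^+$, observations $Y_a^-,Y_a^+$ and lag $\tau_a=t_a^+-t_a^-$. Put
$$\delta=\max_a\tau_a,\qquad V=\sum_a\tau_a^2,\qquad w_a=\tau_a^2/V,\qquad x_a=X(t_a^-).$$

**(A.3) Sampling.** There are pairings for which $\delta\to0$ and $V\to\infty$ as $n\to\infty$.

**(A.4) Identifiability.** We use one of two conditions.

- (a) For the chosen pairing, $M=\sum_aw_aH(x_a)^\top H(x_a)\ge\kappa I$.
- (b) $T^{-1}\int_0^TH\{X(t)\}^\top H\{X(t)\}\,dt\ge\kappa I$.

Holte's model corresponds to a block diagonal $H$, and her proof uses (A.2b). For a fixed solution on a fixed interval, (A.4b) holds for some $\kappa$ exactly when the solution determines $\beta$; compare [5]. Condition (A.2b) restricts $H$. With normal errors, for example, $E\,H^\star(x+\epsilon)$ is analytic in $x$ (see [19]). Condition (A.2a) imposes no such restriction.

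Condition (A.3) does not limit the distance between pairs. Suppose that the times are $u_a$ and $u_a+a^{-q}$, for $a=1,2,\dots$, with $q>0$ and $u_{a+1}-u_a\ge2$. Then (A.3) holds exactly when $q\le1/2$, however fast $u_a$ grows.

Throughout, $L=R\sup_{|x|\le R}\|H(x)\|$ bounds the speed of $X$, and
$$\omega(d)=\sup\{\|H(x)-H(x')\|:\ |x|,|x'|\le R,\ |x-x'|\le Ld\}.$$
Thus $\omega(d)\to0$ as $d\to0$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $H,R,\kappa$.

### 2.2 Estimation Algorithm with an Unknown Error Distribution

Let $v_a=\{X(t_a^+)-X(t_a^-)\}/\tau_a$. Regressing the noise-free increments on $\tau_aH(x_a)$ would give the normal equations
$$M b=\sum_aw_aH(x_a)^\top v_a.$$
We estimate both sides through the transforms
$$\mu(\xi)=\sum_aw_ae^{\mathrm i\xi\cdot x_a},\qquad J(\xi)=\sum_aw_av_ae^{\mathrm i\xi\cdot x_a},$$
using only frequencies $|\xi|\le1/(12R)$.

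**Step 1.** Compute
$$S_0(\xi)=\sum_aw_ae^{\mathrm i\xi\cdot Y_a^-},\qquad S_1(\xi)=\sum_aw_a(Y_a^--Y_a^+)e^{\mathrm i\xi\cdot Y_a^-},$$
$$S_2(\xi)=\frac1{2V}\sum_a\tau_a(Y_a^+-Y_a^-)\big(e^{\mathrm i\xi\cdot Y_a^-}+e^{\mathrm i\xi\cdot Y_a^+}\big).$$

**Step 2.** Put $\hat\gamma=S_1/S_0$ and
$$\hat\varphi(\xi)=\exp\Big\{\mathrm i\int_0^1\xi\cdot\hat\gamma(u\xi)\,du\Big\},\qquad \hat N(\xi)=\hat\varphi(\xi)\Big\{I+\frac{\mathrm i}2\hat\gamma(\xi)\xi^\top\Big\}.$$
The bias-corrected transforms are $\hat\mu=S_0/\hat\varphi$ and $\hat J=\hat N^{-1}S_2$.

**Step 3.** Choose finite sums $\sum_lB_le^{\mathrm i\xi_l\cdot x}$ and $\sum_lD_le^{\mathrm i\xi_l\cdot x}$, with $|\xi_l|\le1/(12R)$, that approximate $H(x)^\top$ and $H(x)^\top H(x)$ within $\alpha$ on $|x|\le R$. Set
$$\hat\beta=\Big\{\operatorname{Re}\sum_lD_l\hat\mu(\xi_l)\Big\}^{-1}\operatorname{Re}\sum_lB_l\hat J(\xi_l).$$
We put $\hat\beta=0$ if this matrix is singular or if the event
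$$\mathcal E=\Big\{\sum_aw_a|Y_a^-|\le3R,\ \ \sum_aw_a|Y_a^+|\le3R\Big\}$$
fails. The appendix shows that Step 2 is well defined on $\mathcal E$.

Write $\Lambda=\sum_l(\|B_l\|+\|D_l\|)$ and $\theta=\delta+V^{-1/2}$. We choose the approximations so that
$$\alpha\to0,\qquad\Lambda\theta\to0.\tag{1}$$
This is always possible under (A.3). First approximate by polynomials, and then replace each coordinate $x_q$ by $(e^{\mathrm ihx_q}-1)/(\mathrm ih)$ with $h$ small. This achieves any accuracy with arbitrarily small frequencies. Since $\theta\to0$, letting the accuracy improve slowly enough gives (1). The choice uses only $H$, $R$ and the times.

The formula for $\hat\varphi$ is Kotlarski's identity for replicated measurements [12], as used by Li and Vuong [15]. The additional difficulty here is that the signal in an increment has size $\tau_a$, which may be much smaller than the error in $\hat\varphi$. The summands of $S_2$ are antisymmetric in the two observations, so their bias also carries a factor $\tau_a$. A consistent estimate of the correction is therefore enough.

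**Theorem 1.** *Let the sampling times be an arbitrary deterministic array.*

**I.** *If (A.3) holds and the approximations satisfy (1), then $\hat\beta-\beta\to0$ in probability, uniformly over all parameters, solutions and error distributions satisfying (A.1), (A.2a) and (A.4a).*

**II.** *If (A.3) fails, then for the system of Section 3, some $R$ and $\kappa=1$, no estimator is uniformly consistent. This remains true when the errors are known to be standard normal and only solutions satisfying (A.4a) for every nonempty pairing are allowed.*

### 2.3 Estimation Algorithm with a Known Bias Correction

After the intercept is eliminated, the continuous version of Holte's criterion is a quadratic form in $X'-H(X)b$ with kernel $\min(u,t)\{T-\max(u,t)\}/T$. We make two changes. First, we use
$$G(u,t)=\frac{\sinh\{\min(u,t)\}\,\sinh\{T-\max(u,t)\}}{\sinh T},$$
which decays exponentially in $|u-t|$. Second, we omit products of an observation with itself, as in jackknife instrumental variable estimation [1]. Integration by parts moves the derivative onto the kernel, as in weak-form methods such as [2].

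Let $G_2=\partial G/\partial t$ and $H_i^\star=H^\star(Y_i)$. Define
$$\hat A=\sum_{i\ne j}W_{ij}G(t_i,t_j)H_i^{\star\top}H_j^\star,\qquad \hat d=-\sum_{i\ne j}W_{ij}G_2(t_i,t_j)H_i^{\star\top}Y_j,\qquad\tilde\beta=\hat A^{-1}\hat d,$$
with $\tilde\beta=0$ if $\hat A$ is singular. We consider two designs, each with $n\ge2$.

- *Fixed times.* Here $0=t_0<t_1<\dots<t_n=T$. Put $\Delta_i=t_i-t_{i-1}$, $\Delta=\max_i\Delta_i$ and $W_{ij}=\Delta_i\Delta_j/T$.
- *Random times.* The pairs $(t_i,Y_i)$ are independent and identically distributed, with $t_i$ uniform on $[0,T]$. Put $W_{ij}=W=T/\{n(n-1)\}$ and
$$r^2=\frac1n+\frac T{n^2}.$$

There is no bandwidth to choose. Since $G$ factors on each side of the diagonal, cumulative sums give $\tilde\beta$ in $O(n)$ operations after sorting.

For inference with random times, define
$$\ell_{ij}(b)=-H_i^{\star\top}\{G_2(t_i,t_j)Y_j+G(t_i,t_j)H_j^\star b\},\qquad\psi_{ij}=\ell_{ij}+\ell_{ji}.$$
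Let $\Omega$ be the covariance matrix of $W\sum_{i<j}\psi_{ij}(\beta)$. With each $\psi_{ij}$ evaluated at $b$, put
$$\hat\Omega(b)=W^2\Big\{\sum_i\Big(\sum_{j\ne i}\psi_{ij}\Big)\Big(\sum_{j\ne i}\psi_{ij}\Big)^{\!\top}-\sum_{i<j}\psi_{ij}\psi_{ij}^\top\Big\}.$$
The subtraction removes double counting, as in Cattaneo, Crump and Jansson [3].

**Theorem 2.** *Assume (A.1), (A.2b) and (A.4b).*

**I.** *For fixed times with $\Delta\le1$,*
$$E\min(1,|\tilde\beta-\beta|^2)\le C\{\Delta/T+\Delta^2+\omega(\Delta)^2\}.$$

**II.** *For random times and all $n\ge2$, $T\ge1$,*
$$E\min(1,|\tilde\beta-\beta|^2)\le Cr^2.$$

**III.** *For random times and the infinitely differentiable system of Section 4, with its known error distribution, every estimator $\bar\beta$ satisfies*
$$\sup_{\beta,X}E\min(1,|\bar\beta-\beta|^2)\ge c\min(1,r^2)$$
*for all $n\ge2$, $T\ge1$.*

**IV.** *For random times, suppose that $r\to0$ and that the smallest eigenvalue of $\Omega/r^2$ stays away from zero. Suppose also that each moment of $|Y_i|+\|H_i^\star\|$, given $t_i$, is bounded uniformly in $t_i$ and $n$. Then*
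$$\hat\Omega(\tilde\beta)^{-1/2}\hat A(\tilde\beta-\beta)\to N(0,I)\quad\text{in distribution}.$$

In Holte's setting $T$ is fixed and $\Delta=O(1/n)$. Part I then gives consistency for every continuous $H$, and the root-$n$ rate if $H$ is locally Hölder continuous of order $1/2$. With random times, Part II gives the root-$n$ rate for $T=O(n)$.

**Corollary.** *Assume (A.1), (A.2a) and (A.4b). For fixed times with $\Delta\to0$, or random times with $n^2/T\to\infty$, a pairing can be chosen so that $\hat\beta$ is uniformly consistent. For random times the condition $n^2/T\to\infty$ cannot be weakened.*

## 3 Example 1: A Planar System with Many Return Times

Let $K$ be the union of the circles with center $(0,\rho)$ and radius $\rho$, for $1\le\rho\le2$. It is compact, has diameter 4 and contains the origin. Define $H(0)=(1,0)^\top$ and
$$H(x)=|x|^{-2}(x_1^2-x_2^2,\ 2x_1x_2)^\top,\qquad x\in K\setminus\{0\}.$$
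At $x=\rho(\sin u,1-\cos u)$ this equals the unit tangent $(\cos u,\sin u)^\top$. Hence $|H(x)-H(0)|=|x|/\rho$, and $H$ is continuous on $K$. Extend it continuously to $\mathbb R^2$ by Tietze's theorem. The parameter is scalar and $|H|=1$ on $K$, so every solution in $K$ satisfies (A.4a) with $\kappa=1$ for every nonempty pairing.

For $\beta>0$, a solution can travel around any of the circles at speed $\beta$ and change circles at the origin. Every length of at least $2\pi$ is a sum of lengths in $[2\pi,4\pi]$. This gives the following property.

**(P)** For any finite set of times separated by at least $2\pi/\beta$, some solution in $K$ with parameter $\beta$ is at the origin at all of them.

Thus two different speeds can give the same state at the center of every well separated cluster of observations. Only the spread of times within the clusters then distinguishes them, and $V$ measures that spread.

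## 4 Example 2: A Smooth Chaotic System

We use the standard suspension of a hyperbolic map of the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. The symmetric matrix
$$Q=\begin{pmatrix}2&1\\1&1\end{pmatrix}$$
has determinant one and eigenvalues $\lambda^{\pm1}$, where $\lambda=(3+\sqrt5)/2$. Let $e_\pm$ be corresponding unit eigenvectors. Direct calculation gives
$$|(v\cdot e_+)(v\cdot e_-)|=\frac{|v_1^2-v_1v_2-v_2^2|}{\sqrt5}\ge\frac1{\sqrt5},\qquad v\in\mathbb Z^2\setminus\{0\}.\tag{2}$$

Identifying $(z,t+1)$ with $(Qz,t)$ turns $\mathbb T^2\times\mathbb R$ into a compact smooth three-dimensional manifold. By Whitney's theorem it has a smooth embedding $\iota$ in $\mathbb R^7$. We regard $\iota$ as a function satisfying $\iota(z,t+1)=\iota(Qz,t)$.

The vector fields $\partial_t$ and $-(\log\lambda)\lambda^{-t}e_+\cdot\nabla_z$ respect this identification and are everywhere linearly independent. Let the two columns of $H$ be their images under $\iota$, extended to smooth compactly supported fields on $\mathbb R^7$. For every $z$,
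$$X_{\eta,z}(t)=\iota(z+\eta\lambda^{-t}e_+,\,t)\tag{3}$$
solves the equation with $\beta=(1,\eta)^\top$. We take $0\le\eta\le1$.

Let the errors have independent coordinates with density $\sigma^{-1}f(y/\sigma)$, where
$$f(y)=\tfrac1{96}(15+15|y|+6y^2+|y|^3)e^{-|y|}$$
and $\sigma\ge1$ is a constant fixed in the appendix. This $f$ is the density of a sum of four independent Laplace variables, with characteristic function $(1+\xi^2)^{-4}$. Fourier inversion shows that $f$ has six continuous derivatives and that
$$H^\star=\prod_{q=1}^7(1-\sigma^2\partial_q^2)^4H$$
is a bounded, exact bias correction. The formula for $f$ gives $|f^{(k)}|\le Cf$ for $k\le6$. By compactness, (A.1), both versions of (A.2), and (A.4b) hold for all the solutions (3), with fixed $R$ and $\kappa$.

If $z$ is uniform on the torus, the distribution of a single observation does not depend on $\eta$. The proof shows that information about $\eta$ comes only from observations that have a neighbor in time. Their expected number is at most of order $\min(n,n^2/T)$.

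## 5 Discussion

A direct method does not need enough data to reconstruct the trajectory. It needs short increments whose squared lags have a divergent sum, and those same increments supply the bias correction. This is relevant to long studies in which frequent sampling is impractical but a visit can be followed by a second one shortly afterward.

Both lower bounds are worst-case statements, and a particular system may be easier to estimate. The field in Section 3 is continuous, as Holte's model permits, but is not Lipschitz. We do not claim that (A.3) is necessary for every deterministic design when only smooth fields are allowed. For uniformly random times, Section 4 shows that smoothness changes neither the threshold nor the worst-case rate.

The estimator $\hat\beta$ may converge slowly because its approximating sums can have large coefficients. When $H^\star$ is known and the design is one of those in Section 2.3, $\tilde\beta$ is simpler and comes with an explicit rate. We have not studied efficient variance, estimation of the initial state, or performance in simulations.

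## 6 Appendix

We use the following elementary fact for both estimators. If $A\ge cI$ and $|\beta|\le R$, then
$$\min(1,|\hat A^{-1}\hat d-\beta|)\le C(\|\hat A-A\|+|\hat d-A\beta|),\tag{4}$$
whatever value is assigned to the estimate when $\hat A$ is singular. Indeed, the bound is trivial if $\|\hat A-A\|>c/2$, and otherwise $\|\hat A^{-1}\|\le2/c$.

### Proof of Theorem 1

#### I. Condition (A.3) is sufficient

Assume $\delta\le1$ and $V\ge1$, so that $\sum_aw_a^2\le1/V$. We prove
$$E\min(1,|\hat\beta-\beta|)\le C\{\alpha+(1+\Lambda)\theta+\omega(\delta)\}.\tag{5}$$
All bounds below are uniform in $|\xi|\le1/(12R)$.

Since $E|Y_a^\pm|\le2R$ and $\operatorname{var}|Y_a^\pm|\le R^2$, Chebyshev's inequality gives $P(\mathcal E^c)\le2/V$. On $\mathcal E$ we have $|S_0-1|\le1/4$ and $|S_1|\le6R$. Hence $|\hat\gamma|\le8R$, and
$$e^{-2/3}\le|\hat\varphi|\le e^{2/3},\qquad\|\hat N^{-1}\|\le3.\tag{6}$$

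Define
$$\varphi(\xi)=Ee^{\mathrm i\xi\cdot\epsilon},\qquad\gamma(\xi)=\frac{E(\epsilon e^{\mathrm i\xi\cdot\epsilon})}{\varphi(\xi)},\qquad N=\varphi\Big(I+\frac{\mathrm i}2\gamma\xi^\top\Big).$$
Here $|\varphi-1|\le1/12$ and $|\gamma|\le12R/11$. Since $\nabla\varphi=\mathrm i\gamma\varphi$,
$$\varphi(\xi)=\exp\Big\{\mathrm i\int_0^1\xi\cdot\gamma(u\xi)\,du\Big\}.\tag{7}$$

The two errors in a pair are independent and centered, and $|v_a|\le L$. Therefore
$$ES_0=\varphi\mu,\qquad ES_1=\varphi\gamma\mu+O(\delta).$$
Writing $x_a'=x_a+\tau_av_a$, we also have
$$\begin{aligned}
&E\big[(Y_a^+-Y_a^-)(e^{\mathrm i\xi\cdot Y_a^-}+e^{\mathrm i\xi\cdot Y_a^+})\big]\\
&\qquad=\tau_av_a\varphi\,(e^{\mathrm i\xi\cdot x_a}+e^{\mathrm i\xi\cdot x_a'})+\varphi\gamma\,(e^{\mathrm i\xi\cdot x_a'}-e^{\mathrm i\xi\cdot x_a})\\
&\qquad=2\tau_ae^{\mathrm i\xi\cdot x_a}Nv_a+O(\tau_a^2).
\end{aligned}$$
Thus $ES_2=NJ+O(\delta)$. Distinct pairs are independent and $E|Y_a^+-Y_a^-|^2\le C$, so $E|S_k-ES_k|^2\le C/V$ for $k=0,1,2$. It follows that
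$$E|S_0-\varphi\mu|+E|S_1-\gamma S_0|+E|S_2-NJ|\le C\theta.\tag{8}$$

On $\mathcal E$ we have $|\hat\gamma-\gamma|\le\frac43|S_1-\gamma S_0|$. The exponents defining $\hat\varphi$ and $\varphi$ are bounded there. Hence (7), (8) and Fubini's theorem give
$$E\,1_{\mathcal E}(|\hat\varphi-\varphi|+\|\hat N-N\|)\le C\theta.$$
Now write
$$\hat\mu-\mu=\hat\varphi^{-1}\{S_0-\varphi\mu+(\varphi-\hat\varphi)\mu\},\qquad\hat J-J=\hat N^{-1}\{S_2-NJ+(N-\hat N)J\}.$$
Since $|\mu|\le1$ and $|J|\le L$, (6) and (8) yield
$$E\,1_{\mathcal E}(|\hat\mu-\mu|+|\hat J-J|)\le C\theta.\tag{9}$$

The differential equation gives $|v_a-H(x_a)\beta|\le R\,\omega(\delta)$. Consequently
$$\sum_lD_l\mu(\xi_l)=M+O(\alpha),\qquad\sum_lB_lJ(\xi_l)=M\beta+O\{\alpha+\omega(\delta)\}.$$
By (9), replacing $\mu,J$ by their estimates adds an error whose expectation on $\mathcal E$ is at most $C\Lambda\theta$. Condition (A.4a), inequality (4) and the bound on $P(\mathcal E^c)$ now prove (5). Its right side tends to zero by (A.3) and (1). ∎

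#### II. Condition (A.3) is necessary

Suppose that, for every $\delta_0>0$, the largest $V$ among pairings with lags at most $\delta_0$ tends to infinity. Letting $\delta_0$ decrease slowly would then give (A.3). So if (A.3) fails, there are $\delta_0>0$, $C_0<\infty$ and infinitely many $n$ for which every such pairing has $V\le C_0$. Fix one of these $n$.

Choose a pairing with all lags in $(\delta_0/2,\delta_0]$ that is maximal under inclusion, and set its observations aside. There are at most $8C_0/\delta_0^2$ of them. Any two remaining times are either at most $\delta_0/2$ apart or more than $\delta_0$ apart. They therefore form clusters of diameter at most $\delta_0/2$, separated by more than $\delta_0$.

In a cluster $u_1\le\dots\le u_k$, call $u_{\lceil k/2\rceil}$ the center. Pair $u_l$ with $u_{k+1-l}$ for $l\le k/2$, omitting zero lags. The center lies between the members of each pair, so their squared distances to it sum to at most the squared lag. If $\bar t_i$ is the center of the cluster containing $t_i$, then
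$$\sum_{i\text{ remaining}}(t_i-\bar t_i)^2\le C_0.$$

Put $\beta_0=2\pi/\delta_0$, $\beta_1=2\beta_0$ and $R=\max(4,\beta_1)$. By (P) there are solutions $X_0,X_1$ in $K$ with these parameters that both vanish at every center. Their speeds sum to $3\beta_0$ and $K$ has diameter 4, so
$$\sum_{i=1}^n|X_0(t_i)-X_1(t_i)|^2\le9\beta_0^2C_0+128C_0/\delta_0^2=:D^2.$$
With standard normal errors, the two error probabilities of any test between these solutions sum to at least $2\Phi(-D/2)$, where $\Phi$ is the normal distribution function. Under one of the two solutions, any estimator therefore has error at least $\beta_0/2$ with probability at least $\Phi(-D/2)$. Neither quantity depends on $n$. ∎

### Proof of Theorem 2

We first study the population equations. Put
$$A=\frac1T\int_0^T\!\!\int_0^TG(u,t)H\{X(u)\}^\top H\{X(t)\}\,dt\,du.$$
Since $G(u,0)=G(u,T)=0$, integration by parts gives
$$-\frac1T\int_0^T\!\!\int_0^TG_2(u,t)H\{X(u)\}^\top X(t)\,dt\,du=A\beta.\tag{10}$$

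We claim that $A\ge cI$. Fix a unit vector $b$, and put $F(t)=H\{X(t)\}b$ and $g(t)=\int_0^TG(t,u)F(u)\,du$. Then $g-g''=F$ and $g(0)=g(T)=0$. For Lipschitz $\chi$ vanishing at both ends, it follows that $\int F\cdot\chi=\int(g\cdot\chi+g'\cdot\chi')$. Taking $\chi=g$ shows that $\int(|g|^2+|g'|^2)=T\,b^\top Ab$. The Cauchy–Schwarz inequality then gives
$$\Big(\int F\cdot\chi\Big)^2\le T\,b^\top Ab\int(|\chi|^2+|\chi'|^2).$$

For $d\le1/2$, divide $[0,T]$ into equal cells of length between $d/2$ and $d$. Let $\chi$ be linear on each cell, equal to $F$ at the interior nodes and zero at the ends. Then $\int(|\chi|^2+|\chi'|^2)\le CT/d^2$. Outside the two end cells, $|\chi-F|\le\omega(d)$. By (A.4b) and $T\ge1$,
$$\int F\cdot\chi\ge T\{\kappa-C\omega(d)-Cd\}.$$
A sufficiently small fixed $d$ proves the claim.

Off the diagonal, $G$ and its partial derivatives of orders one and two are bounded by $3e^{-|u-t|}$, because $e^T/\sinh T\le3$. Each entry of $\hat A$ or $\hat d$ is thus a sum of $s$ statistics of the form
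$$S=\sum_{i\ne j}W_{ij}\,\Gamma(t_i,t_j)\,\zeta_i\zeta_j',\qquad|\Gamma(u,t)|\le3e^{-|u-t|}.$$
Here $\zeta_i,\zeta_i'$ are functions of $Y_i$ with bounded conditional second moments. Terms with disjoint indices are independent. In a product of two terms no index occurs more than twice, so second moments suffice to bound all covariances.

#### I. The bound for fixed times

The mean of $S$ is a Riemann sum over the rectangles $(t_{i-1},t_i]\times(t_{j-1},t_j]$ with $i\ne j$. Each lies on one side of the diagonal. On it, the integrand in $A$ or in (10) differs from its value at $(t_i,t_j)$ by at most $C\{\Delta+\omega(\Delta)\}e^{-|u-t|}$. The omitted squares have total area at most $T\Delta$. Hence
$$\|E\hat A-A\|+|E\hat d-A\beta|\le C\{\Delta+\omega(\Delta)\}.$$
Since $\Delta\le1$, we have $\sum_j\Delta_je^{-|t_i-t_j|}\le C$. Summing over pairs of terms that share an index gives
$$\operatorname{var}S\le\frac C{T^2}\sum_i\Delta_i^2\Big(\sum_j\Delta_je^{-|t_i-t_j|}\Big)^2\le\frac{C\Delta}T.$$
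The result follows from (4). ∎

#### II. The bound for random times

By (A.2b) and (10), $E\hat A=A$ and $E\hat d=A\beta$ exactly. For every $u$,
$$Ee^{-|t_j-u|}\le2/T.\tag{11}$$
Before multiplication by $W^2$, two terms of $S$ therefore have covariance $O(T^{-2})$ if they share one index and $O(T^{-1})$ if they share both. Thus
$$\operatorname{var}S\le CW^2(n^3/T^2+n^2/T)\le Cr^2,$$
and (4) completes the proof. ∎

#### III. The rate cannot be improved

We use Le Cam's method for two mixtures (see [20]), drawing $z$ in (3) uniformly from $\mathbb T^2$. We first attach to each observation a random frequency through which alone it depends on $z$. This device is modeled on Kalikow's random-memory representation of a stochastic process [11].

*Decomposing the observation density.* For $0\le u\le1$, let $q(y\mid z,u)$ be the density of $\iota(z,u)+\epsilon$. Let $q_m(y\mid u)$, $m\in\mathbb Z^2$, be its Fourier coefficients in $z$. Since $|f^{(k)}|\le Cf$, every $z$-derivative of $q$ of order one through six is bounded by $C\sigma^{-1}q$, with $C$ independent of $\sigma\ge1$. In particular $\nabla_z\log q$ is bounded, so $q\le Cq_0$. Integrating by parts six times gives
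$$|q_m|\le C\sigma^{-1}|m|^{-6}q_0,\qquad m\ne0.$$

Let $p_m$ be the probability distribution on $\mathbb Z^2\setminus\{0\}$ proportional to $|m|^{-6}$. It has a finite third moment. Fix $\sigma$ so large that $|q_m|\le p_mq_0/2$ for all $m\ne0$, and put
$$\rho_m(y\mid z,u)=q_0(y\mid u)+p_m^{-1}\operatorname{Re}\{q_m(y\mid u)e^{2\pi\mathrm i\,m\cdot z}\}.$$
Since $\int q_m\,dy=0$ for $m\ne0$, each $\rho_m$ is a probability density, with $\rho_m\ge q_0/2$. Also $\sum_mp_m\rho_m=q$.

Write $t_i=k_i+u_i$ with $k_i=\lfloor t_i\rfloor$. By (3), the data can be generated by drawing independent labels $m_i$ from $(p_m)$, independently of $z$ and the times, and then drawing $Y_i$ from
$$\rho_{m_i}(\,\cdot\mid Q^{k_i}z+\eta\lambda^{-u_i}e_+,\,u_i).\tag{12}$$
Let $P_\eta$ be the joint law of the times, labels and observations, with $z$ integrated out.

*Isolated observations carry no information.* Put
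$$I_i=|m_i|\sum_{j\ne i}|m_j|\lambda^{-|k_j-k_i|},$$
and call $i$ *isolated* if $I_i<1/5$. Given the times and labels, the density of the observations is the integral over $z$ of the product of the factors (12). Expand each factor into its constant term and its two exponentials. A product of such terms survives integration only if
$$\sum_j\varsigma_jQ^{k_j}m_j=0,\tag{13}$$
where $\varsigma_j\in\{-1,0,1\}$ records the term chosen from factor $j$.

Suppose that (13) holds with $\varsigma_i\ne0$ and $i$ isolated. No other $j$ has $k_j=k_i$, since that would give $I_i\ge1$. Multiplying (13) by $Q^{-k_i}$ gives
$$\varsigma_im_i+v+v'=0,$$
where $v\in\mathbb Z^2$ collects the terms with $k_j<k_i$ and $v'\in\mathbb Z^2$ those with $k_j>k_i$. Both $|v\cdot e_+|$ and $|v'\cdot e_-|$ are at most $I_i/|m_i|$. The last display then shows that $|v\cdot e_-|$ and $|v'\cdot e_+|$ are at most $2|m_i|$. For each of $v$ and $v'$, the product in (2) is thus at most $2I_i<1/\sqrt5$. Hence $v=v'=0$, which contradicts $m_i\ne0$.

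Every isolated factor can therefore be replaced by $q_0(y_i\mid u_i)$. This factor does not depend on $z$ or $\eta$, and it cancels from the likelihood ratio.

*The remaining observations.* For any shift $h\in\mathbb R^2$,
$$|\rho_m(y\mid z+h,u)-\rho_m(y\mid z,u)|\le\pi|m||h|\,q_0(y\mid u).$$
The chi-square divergence between these densities, and hence their Kullback–Leibler divergence, is at most $2\pi^2|m|^2|h|^2$. Apply convexity of the latter divergence to the mixture over $z$ of the non-isolated factors, and then average over times and labels. This gives
$$\mathrm{KL}(P_\eta\|P_0)\le2\pi^2\eta^2\sum_iE\big(|m_i|^2\,1\{I_i\ge1/5\}\big).$$
Each expectation is at most $E|m_1|^2$. Since $P(k_j=k)\le1/T$ for every $k$, it is also at most
$$5E(|m_i|^2I_i)=5(n-1)\,E|m_1|^3\,E|m_1|\,E\lambda^{-|k_1-k_2|}\le Cn/T.$$
Therefore
$$\mathrm{KL}(P_\eta\|P_0)\le C\eta^2\min(n,n^2/T)\le C\eta^2/r^2.$$

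Take $\eta=c\min(1,r)$ with $c\le1$ so small that this is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Under one of $P_0,P_\eta$, any estimator then has error at least $\eta/2$ with probability at least $1/4$. This probability is an average over $z$, so the same bound holds for some fixed $z$. For that solution the risk is at least $\eta^2/16$. ∎

#### IV. The normal limit

We use the method of cumulants for sums indexed by graphs; compare Janson [10]. Constants here may also depend on the moment bounds and on the order $k$.

View $a=\{i,j\}$ as an edge. For $|b-\beta|\le1$, the affine function $\psi_a(b)$ and its derivative are bounded by
$$\bar\psi_a=Ce^{-|t_i-t_j|}(|Y_i|+\|H_i^\star\|)(|Y_j|+\|H_j^\star\|).$$
Consider a list of at most $k$ edges, with repetitions allowed, that has a spanning forest with $l$ edges. Condition on the times, retain only the exponential factors belonging to the forest, and integrate its leaves successively using (11). This gives $E\prod_a\bar\psi_a\le CT^{-l}$.

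If a connected list on $v$ vertices is partitioned into sublists, their spanning forests have at least $v-1$ edges in total. Since $T\ge1$, the product of the corresponding moments is at most $CT^{1-v}$. There are at most $Cn^v$ connected lists of $k$ edges on $v$ vertices, and $2\le v\le k+1$. After multiplication by $W^k$, their total contribution is at most
$$CW^k\sum_{v=2}^{k+1}n^vT^{1-v}\le C\Big(\frac T{n^2}\Big)^{k-1}\Big(1+\frac nT\Big)^{k-1}=Cr^{2k-2}.\tag{14}$$

Let $Z=W\sum_a\psi_a(\beta)=\hat d-\hat A\beta$. Each summand has mean zero by (10). A joint cumulant is a fixed linear combination of products of moments, and it vanishes for a disconnected list. By (14), the cumulants of $Z$ of order $k$ are $O(r^{2k-2})$. Since $\|\Omega^{-1/2}\|=O(1/r)$, those of $\Omega^{-1/2}Z$ are $O(r^{k-2})$, which tends to zero for $k\ge3$. The method of moments gives $\Omega^{-1/2}Z\to N(0,I)$.

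Next, $\hat\Omega(b)=W^2\sum\psi_a(b)\psi_{a'}(b)^\top$, where the sum is over ordered pairs of edges sharing at least one vertex. Thus $E\hat\Omega(\beta)=\Omega$. Only connected lists of four edges contribute to the variance of an entry, so that variance is $O(r^6)$ by (14). For $|b-\beta|\le1$,
$$\|\hat\Omega(b)-\hat\Omega(\beta)\|\le C|b-\beta|\,W^2\sum\bar\psi_a\bar\psi_{a'}=|b-\beta|\,O_p(r^2),$$
by (14) with $k=2$. Part II now gives $\hat\Omega(\tilde\beta)-\Omega=o_p(r^2)$.

The eigenvalues of $\Omega/r^2$ are bounded above and away from zero, so $\hat\Omega(\tilde\beta)^{-1/2}\Omega^{1/2}\to I$ in probability. Finally, $\hat A$ is invertible with probability tending to one, and then $Z=\hat A(\tilde\beta-\beta)$. ∎

### Proof of the Corollary

Divide $[0,T]$ into $B$ blocks of length $3d$, each consisting of three equal half-open cells. In block $g$, pair $P_g$ times in the first cell with $P_g$ times in the third. All lags lie between $d$ and $3d$. Let $F_g$ be the value of $H(X)^\top H(X)$ at the start of the block. Suppose that
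$$d\to0,\qquad d^2\sum_gP_g\to\infty,\qquad\frac{\sum_gP_gF_g}{\sum_gP_g}-\frac1B\sum_gF_g\to0.\tag{15}$$
Then (A.3) holds. Each $w_a$ is at least $1/(9\sum_gP_g)$. Uniform continuity and (A.4b) therefore give $M\ge(\kappa/10)I$ for large $n$, and (5) applies.

For fixed times, take $d$ of order $\Delta^{1/4}$ and $P_g=\lfloor d/\Delta\rfloor$. Each cell contains at least this many times, and (15) holds.

For random times, use the first $n'$ observations, where $n'$ is an independent Poisson variable with mean $n/2$. The event $n'>n$ has probability tending to zero, so we may analyze the construction on an infinite sequence of observations. The cell counts are then independent Poisson variables with mean $\nu=nd/(2T)$.

Let $P_g$ be the smaller of the first and third counts in block $g$. For $\nu\le1$,
$$EP_g\ge(1-e^{-\nu})^2\ge\nu^2/4,\qquad EP_g^2\le\nu^2.$$
For $\nu\ge1$,
$$EP_g\ge\nu-\sqrt{\nu/2}\ge\nu/4,\qquad E(P_g-\nu)^2\le2\nu.$$
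Hence $\operatorname{var}P_g\le8EP_g$ and $B\,EP_g\ge c\min(n,n^2d/T)$.

If $n^2/T\to\infty$, we can let $d\to0$ so slowly that $d^2B\,EP_g\to\infty$. Chebyshev's inequality then gives (15) in probability, uniformly in $X$. Choose the approximations in (1) for the deterministic bound $3d+(d^2B\,EP_g/2)^{-1/2}$, which exceeds $\theta$ with probability tending to one. Applying (5) conditionally on $n'$ and the times proves uniform consistency.

If $n^2/T$ does not tend to infinity, then $r$ stays away from zero along a subsequence. The example in Section 4 satisfies (A.2a), so Part III of Theorem 2 rules out uniform consistency. ∎

## References

1. Angrist, J. D., Imbens, G. W., and Krueger, A. B. (1999), "Jackknife instrumental variables estimation," *Journal of Applied Econometrics*, 14, 57–67.
2. Brunel, N. J.-B., Clairon, Q., and d'Alché-Buc, F. (2014), "Parametric estimation of ordinary differential equations with orthogonality conditions," *Journal of the American Statistical Association*, 109, 173–185.
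3. Cattaneo, M. D., Crump, R. K., and Jansson, M. (2014), "Small bandwidth asymptotics for density-weighted average derivatives," *Econometric Theory*, 30, 176–200.
4. Dattner, I., and Gugushvili, S. (2018), "Application of one-step method to parameter estimation in ODE models," *Statistica Neerlandica*, 72, 126–156.
5. Dattner, I., and Klaassen, C. A. J. (2015), "Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters," *Electronic Journal of Statistics*, 9, 1939–1973.
6. Duffie, D., and Glynn, P. (2004), "Estimation of continuous-time Markov processes sampled at random time intervals," *Econometrica*, 72, 1773–1808.
7. Gugushvili, S., and Klaassen, C. A. J. (2012), "$\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing," *Bernoulli*, 18, 1061–1098.
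8. Himmelblau, D. M., Jones, C. R., and Bischoff, K. B. (1967), "Determination of rate constants for complex kinetics models," *Industrial and Engineering Chemistry Fundamentals*, 6, 539–543.
9. Holte, S. E. (2016), "A consistent direct method for estimating parameters in ordinary differential equations models," arXiv:1601.04736.
10. Janson, S. (1988), "Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs," *Annals of Probability*, 16, 305–312.
11. Kalikow, S. (1990), "Random Markov processes and uniform martingales," *Israel Journal of Mathematics*, 71, 33–54.
12. Kotlarski, I. (1967), "On characterizing the gamma and the normal distribution," *Pacific Journal of Mathematics*, 20, 69–76.
13. Kuang, S., and Lin, X. (2025), "Debiasing continuous-time nonlinear autoregressions," arXiv:2504.05525.
14. Kuang, S., and Lin, X. (2025), "Instrumental variables system identification with $L^p$ consistency," arXiv:2511.09024.
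15. Li, T., and Vuong, Q. (1998), "Nonparametric estimation of the measurement error model using multiple indicators," *Journal of Multivariate Analysis*, 65, 139–165.
16. Masry, E. (1978), "Poisson sampling and spectral estimation of continuous-time processes," *IEEE Transactions on Information Theory*, 24, 173–183.
17. Ruzayqat, H., Bortz, D. M., and Dukić, V. (2026), "WAIVES: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs," arXiv:2611.23951.
18. Shapiro, H. S., and Silverman, R. A. (1960), "Alias-free sampling of random noise," *Journal of the Society for Industrial and Applied Mathematics*, 8, 225–248.
19. Stefanski, L. A. (1989), "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics: Theory and Methods*, 18, 4335–4358.
20. Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer: New York.
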